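# Random features at a near-linear footprint: factored ternary weights with no performance loss on any data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we study how cheaply the random features $\sigma(\mathbf W\mathbf x)$, with $\mathbf W\in\mathbb R^{m\times p}$ standard Gaussian, can be replaced without changing what ridge regression learns from them. We construct Factored Ternary Random Features (FTRFs), whose weight matrix is, up to row scalings, a product of very sparse matrices with entries in $\{-1,0,1\}$. They cost $O(m\log\log m+p\,\mathrm{polylog}(m+p))$ additions per input, and need no multiplication when $\sigma$ is ternary. We prove that, *at the same width $m$*, they have the same expected test error as dense Gaussian features, up to a term that vanishes as $m\to\infty$. This holds uniformly over *all* distributions of inputs and square-integrable labels, all dimensions $p$ and all sample sizes $n$, for a ridge parameter $\gamma\gtrsim\max(1,n/m)$. With a constant number of additions per feature, plus $O(p\log^3p)$ in total, the expected training objective already exceeds the Gaussian one by at most any prescribed tolerance. The proof shows that ridge regression cannot distinguish independent features from a few independent groups of features that are nearly *pairwise* independent.

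## 1 Introduction

Random features (Rahimi & Recht, 2007) replace a kernel machine by a linear model on $m$ nonlinear projections $\sigma(\mathbf w_t^{\sf T}\mathbf x)$ of the input $\mathbf x\in\mathbb R^p$. They are also the simplest neural networks whose test error can be analyzed exactly. With Gaussian weights $\mathbf w_t$, evaluating them takes $mp$ multiplications per input.

Tiomoko Ali, Liao & Couillet (2022) proposed to remove these multiplications with Ternary Random Features (TRFs), whose weights and activations lie in $\{-1,0,1\}$. Their argument that no performance is lost compares expected kernel matrices. It has three restrictions:

- The data follow a Gaussian mixture with $n\asymp p$. An extension to concentrated vectors is conjectured.
- The comparison is made at $m=\infty$, whereas the footprint of a model depends on its finite width.
- At a fixed level of sparsity, the cost is still of order $mp$.

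Finite width is a real obstacle. When $m\gamma\asymp n$, the Gram matrix of the features need not be close to its expectation, and its fluctuations change the test error at leading order. Exact formulas for that error require assumptions on the data. For general data there is no known formula against which a cheaper scheme could be checked.

In this article, we remove all three restrictions. We replace the single ternary matrix by a *product* of very sparse ternary matrices, and we compare the resulting features with Gaussian ones directly, without computing the test error of either. The activation is the same on both sides and may be the discontinuous ternary one.

### 1.1 Contributions

1. We show (Theorem 1) that, on every data set, FTRFs and Gaussian features of equal width have Gram matrices whose expected resolvents are close in operator norm. The inequality that bounds the loss in training objective needs only $O(1)$ additions per feature.
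2. We deduce (Corollary 1) that the two expected test errors agree for every data distribution, with $O(\log\log m)$ additions per feature and an overhead nearly linear in $p$.
3. We explain (Section 4) why factoring is needed: a single ternary weight matrix cannot be lossless on all data, at any width.

### 1.2 Related work

**Random features and random neural networks.** Rudi & Rosasco (2017) and Avron et al. (2017) give widths that suffice to match kernel regression in rate or in spectrum. Exact finite-width asymptotics were obtained, under assumptions on the data, by Louart, Liao & Couillet (2018) and Mei & Montanari (2022), among others. Louart et al. also observed that the fourth moment of the weights can decide whether a classification task is solved.

**Computationally efficient random features.** Zhang et al. (2019) round the features to low precision. Apart from TRFs, the closest result to ours is that of Akhtiamov, Ghane & Hassibi (2025). They show that $\pm1$ weights preserve the test error, also in deep models. They assume proportional dimensions, centered concentrated inputs, a smooth odd activation, and labels generated by a random readout of the features. The cost remains $mp$ per layer.

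Fastfood (Le, Sarlós & Smola, 2013) and its successors (Yu et al., 2016; Cherapanamjeri & Nelson, 2022) cost $O((m+p)\log p)$. The guarantees in these works, and the recent near-subgaussian bound of Mahabadi, Silwal & Wagner (2026), concern the approximation of kernel values. We take from Fastfood the use of independent blocks with $\chi$-distributed row lengths, and from Ailon & Chazelle (2009) the idea of rotating before sampling sparsely.

**Random matrices and pseudorandomness.** Vaikuntanathan & Zamir (2025) obtain fast substitutes for random matrices under cryptographic assumptions. Our results are unconditional. The fast mixing of a few columns of a product of random rotations is known for Kac-type walks (Pillai, Smith & Vaikuntanathan, 2026; Chen et al., 2026). Lemma 1 below is a two-column variant, proved for completeness. Exchanging independent groups one at a time, with limited independence inside each, is a device of Meka & Zuckerman (2013) for polynomial threshold functions. What is new here is that pair statistics control this exchange for the resolvent of an arbitrary bounded feature map.

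### 1.3 Notations and organization of the article

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The letters $C,c$ denote positive absolute constants that may change from line to line. The symmetric orthogonal Walsh–Hadamard matrix of order $d$ is $\mathbf H_d$. An *addition* is an operation $(u,v)\mapsto\pm u\pm v$, and copies, permutations and sign changes are free. Thus $\sqrt d\,\mathbf H_d$ can be applied with $d\log_2d$ additions.

Section 2 gives the model and Section 3 the results. Section 4 compares them with other methods, and Section 5 concludes. The proofs are in the appendix.

## 2 System settings

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$ and $\mathbf y\in\mathbb R^n$. The *Gaussian features* are $\sigma(\mathbf w_t^{\sf T}\mathbf x+\beta_t)$, $1\le t\le m$, with independent $\mathbf w_t\sim\mathcal N(\mathbf 0,\mathbf I_p)$. The biases $\beta_t$ are i.i.d. from any fixed law, independent of the weights, and may be zero. Let $\boldsymbol\Sigma\in\mathbb R^{m\times n}$ collect the features of the data. The Gram matrix and the ridge predictor with parameter $\gamma>0$ are

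$$
\mathbf G=\frac1m\boldsymbol\Sigma^{\sf T}\boldsymbol\Sigma,\qquad
\hat f(\mathbf x)=\frac1m\,\sigma(\mathbf W\mathbf x+\boldsymbol\beta)^{\sf T}\boldsymbol\Sigma\,(\mathbf G+\gamma\mathbf I)^{-1}\mathbf y .
$$

The training objective is

$$
\frac1n\min_{\mathbf c}\Big\{\|\mathbf y-\boldsymbol\Sigma^{\sf T}\mathbf c\|^2+m\gamma\|\mathbf c\|^2\Big\}=\frac\gamma n\,\mathbf y^{\sf T}(\mathbf G+\gamma\mathbf I)^{-1}\mathbf y. \tag{1}
$$

When the $(\mathbf x_i,y_i)$ are i.i.d. copies of a test pair $(\mathbf x,y)$, the test error is $\mathcal E_n=\mathbb E(y-\hat f(\mathbf x))^2$. The expectation is over the features, the sample and the test pair. A superscript "ter" marks the same quantities for FTRFs.

**Assumption 1 (On the activation).** The function $\sigma$ takes values in $[-1,1]$. Either (a) its total variation is at most $m$, or (b) it is $1$-Lipschitz and all inputs have norm at most $m$.

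Case (a) puts no condition on the data. It covers $\mathrm{sign}$, $\tanh$ and the ternary activation $\sigma^{\rm ter}(u)=\mathbf 1_{u>s_+}-\mathbf 1_{u<s_-}$. Case (b) covers Fourier features with a random phase. ReLU is treated in Appendix A.1.

The sample size and the ridge enter our bounds only through

$$
B=\max\Big\{1,\ \frac1\gamma,\ \frac n{m\gamma}\Big\}.
$$

This number is bounded in the random matrix regime, where $\gamma$ is fixed and $m\gtrsim n$. It is also bounded in the classical regime $m\asymp\gamma\asymp\sqrt n$.

**Assumption 2 (On the accuracy parameter).** The integer $k$ is a power of two with $k_0\le k\le m^{1/6}$, where $k_0$ is a sufficiently large absolute constant.

## 3 Main result

FTRFs are defined in Algorithm 1 below. The law of their weights depends only on $m$, $p$ and $k$.

**Theorem 1 (Equivalence of expected resolvents).** *Let Assumptions 1 and 2 hold. Up to known positive scalings, the $m$ projections of Algorithm 1 are computed with at most*

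$$
m\log_2k+C\big(m+k^2p\log^3(2p)\big) \tag{2}
$$

*additions per input. For every $n$, every $\mathbf X\in\mathbb R^{p\times n}$ and every deterministic $\boldsymbol\Gamma\succeq\gamma\mathbf I$,*

$$
-CB\Big(\frac1{k^{1/5}}+\frac{\log^2m}{k^{3/5}}\Big)\mathbf I\ \preceq\ \gamma\,\mathbb E(\mathbf G^{\rm ter}+\boldsymbol\Gamma)^{-1}-\gamma\,\mathbb E(\mathbf G+\boldsymbol\Gamma)^{-1}\ \preceq\ \frac{CB}{k^{1/5}}\,\mathbf I. \tag{3}
$$

By (1) and the right inequality, the expected training objective of FTRFs exceeds the Gaussian one by at most $\varepsilon\|\mathbf y\|^2/n$, for all labels, once $k\ge(CB/\varepsilon)^5$. This costs $O(\log(2B/\varepsilon))$ additions per feature for $\varepsilon\le1$, in addition to the term in $p$. The test error is not monotone in the resolvent, so comparing it at a given $n$ takes both inequalities.

**Corollary 1 (No performance loss).** *Let Assumptions 1 and 2 hold, and let $(\mathbf x,y)$ have any distribution with $\mathbb Ey^2<\infty$.*

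*(i) If $k\ge\log^5m$, then*

$$
|\mathcal E_n^{\rm ter}-\mathcal E_n|\le CB^3k^{-1/25}\,\mathbb Ey^2 .
$$

*(ii) For every admissible $k$, the test errors averaged along the learning curve satisfy*

$$
\frac1n\sum_{j=0}^{n-1}\mathcal E_j^{\rm ter}\le\Big(1+\frac1\gamma\Big)\Big(\frac1n\sum_{j=0}^{n-1}\mathcal E_j+CBk^{-1/5}\,\mathbb Ey^2\Big).
$$

Suppose that $B$ is bounded and $m\to\infty$, and let $k$ be the least power of two above $\log^5m$. Then

$$
\mathcal E^{\rm ter}_n=\mathcal E_n+o(1)\,\mathbb Ey^2
\quad\text{with}\quad
O\big(m\log\log m+p\log^{13}(m+p)\big)\text{ additions per input}.
$$

The sample size, the dimension and the distribution may otherwise vary with $m$ in any way. In particular, every asymptotic formula for the expected test error of Gaussian features in this range of $\gamma$ and $\sigma$ holds for FTRFs. When $\gamma$ is large, part (ii) bounds the loss in average test error with constant $k$.

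> **Algorithm 1: Factored Ternary Random Features**
>
> **Parameters.** Set $b=k\lceil m/k^3\rceil$ and $R=\lceil m/b\rceil$. Let $N$ be the least power of two with $N\ge\max\{p,\ b\,2^{-\lfloor\sqrt{\log_2b}\rfloor}\}$. Let $L\ge0$ be the least integer with $2^LN\ge b$. Write $\mathbb R^N=\mathbb R^2\otimes\mathbb R^4\otimes\dots\otimes\mathbb R^{2^L}\otimes\mathbb R^{N'}$. For $S\subseteq\{1,\dots,L\}$, let $\mathbf H^S$ act as $\mathbf H_{2^j}$ on each factor $j\in S$ and as the identity on the others.
>
> **Input:** $\mathbf x$, padded with zeros to length $N$. All random choices are independent and are made once, before any input is seen.
>
> For each of $R$ *groups*:
>
> 1. Compute $\mathbf z=\hat{\mathbf O}\mathbf x$, where $\hat{\mathbf O}$ is the fast approximate rotation of Lemma 1.
> 2. Compute $\mathbf H^S\mathbf z$ for all $2^L$ sets $S$.
> 3. For each of $b/k$ *cells*, draw uniformly a set $S$, distinct indices $i_1,\dots,i_k\le N$ and signs $\epsilon_1,\dots,\epsilon_k$. The $k$ projections of the cell are the entries of $\mathbf H_k\big(\epsilon_j[\mathbf H^S\mathbf z]_{i_j}\big)_{j\le k}$.
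>
> **Output:** $\sigma(\chi_to_t+\beta_t)$ for $t\le m$, where $o_1,\dots,o_m$ are the first $m$ projections and the $\chi_t$ are $\chi$-distributed with $N$ degrees of freedom.

The features in a group are strongly dependent, since its $b$ projections are linear functions of $N$ numbers and $N$ can be much smaller than $b$. However, any two of them are nearly independent (Lemma 3). This is enough because adding one group lowers the objective by a sum of one-feature terms, up to corrections bounded by two-feature expectations.

**Computational and storage complexity.** Each $o_t$ is a known positive multiple of a number computed by additions alone. For $\sigma^{\rm ter}$, this multiple, $\chi_t$ and $\beta_t$ are absorbed into two precomputed thresholds. A feature then costs two further comparisons, needs no multiplication, and is stored as one ternary digit. Other activations need one scalar multiplication per feature, and their values can be rounded to $O(\log k)$ bits (Appendix A.1).

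## 4 Comparison with the state of the art

| Method | Operations per input | Guarantee |
|---|---|---|
| TRFs at fixed sparsity | $\Theta(mp)$ additions | Expected kernel, Gaussian mixtures, $n\asymp p$ |
| One-bit weights | $\Theta(mp)$ additions | Test error, restricted inputs, labels and activations |
| Fastfood | $O((m+p)\log p)$ | Concentration of kernel values |
| FTRFs, constant $k$ | $O(m+p\log^3p)$ additions | Training objective, every data set |
| FTRFs, $k\asymp\log^5m$ | $O(m\log\log m+p\log^{13}(m+p))$ additions | Test error, every distribution |

Reading the input and writing the features already takes $m+p$ steps. Once $m\ge p\,\mathrm{polylog}(p)$, the fourth row is therefore optimal up to a constant, and the fifth up to a factor $\log\log m$. Fastfood is cheaper by logarithmic factors when $m\asymp p$.

A single ternary matrix admits no guarantee like Corollary 1. Take $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $y=P(\mathbf x)=x_1^3x_2-x_1x_2^3$. Since $P$ is harmonic and homogeneous, every unit vector $\mathbf u$ satisfies

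$$
\mathbb E[y\mid\mathbf u^{\sf T}\mathbf x]=P(\mathbf u)\,\mathrm{He}_4(\mathbf u^{\sf T}\mathbf x),
$$

where $\mathrm{He}_4$ is the fourth Hermite polynomial. But $P$ vanishes on all multiples of ternary vectors. Every predictor built on such rows thus has error at least $\mathbb Ey^2$. Gaussian features do correlate with $y$ whenever $\sigma$ has a nonzero fourth Hermite coefficient.

These comparisons are asymptotic and count arithmetic operations. We have not optimized the exponents, and we report no experiments.

## 5 Conclusion

For ridge regression, a dense Gaussian layer can be replaced by a near-linear number of additions, at equal width and with no change in the expected test error, whatever the data distribution. Our results concern the squared loss with a positive ridge, and they hold in expectation. We do not know whether they extend to the logistic loss or to the ridgeless limit, or whether the factor $\log\log m$ can be removed.

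## A Appendix

From here on we drop boldface.

### A.1 Notes on the working assumptions

Assumption 2 gives $b\ge m^{2/3}$, and hence $N\ge b^{3/4}$ when $k_0$ is large. It follows that

$$
\frac m{k^2}\le b\le\frac{2m}{k^2},\qquad R\le k^2,\qquad N\ge\sqrt m\ge k^3,\qquad b\le2^LN\le\max\{N,2b\}. \tag{4}
$$

Also $L\le\sqrt{\log_2b}$, so $L(L+1)/2\le\frac34\log_2b\le\log_2N$. The tensor decomposition in Algorithm 1 therefore exists.

The following two remarks are not used in the proofs.

**Remark 1 (Rounding the features).** Round each entry of $\Sigma^{\rm ter}$ to a neighboring point of $k^{-1}\mathbb Z$, independently and without bias, as in Zhang et al. (2019). The error matrix has expected norm at most $C(\sqrt m+\sqrt n)/k$. The map $\Phi\mapsto(I+\Phi\Phi^{\sf T})^{-1}$ is $1$-Lipschitz in operator norm, so the middle of (3) changes by at most $C\sqrt B/k$. Theorem 1 and Corollary 1 remain valid.

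**Remark 2 (ReLU).** Suppose that $\|x\|\le1$, $\beta_t=0$ and $n,p\le m^{10}$. Clip the ReLU at $T=C\sqrt{\log m}$. By the coupling in Step 1 of Appendix A.3, this changes some feature with probability at most $CN^{-47}$. The sum in (15) is at most $(1+\max_iG_{ii}/\gamma)^2\|y\|^2$, and $\max_iG_{ii}$ has $L^4$ norm $O(N)$. By Cauchy–Schwarz, the exceptional event changes the test error by $O(B^2N^{-20})\mathbb Ey^2$. Dividing the clipped activation by $T$ shows that Corollary 1(i) holds for ReLU with $B\log m$ in place of $B$.

### A.2 Auxiliary results and proofs

**Lemma 1 (A fast rotation).** *Let $N$ be a sufficiently large power of two. There is a random $N\times N$ matrix $\hat O$, a deterministic positive multiple of which can be applied with $O(N\log^3N)$ additions, with the following property. For any unit vectors $v,v'$, the pair $(\hat O^{\sf T}v,\hat O^{\sf T}v')$ can be coupled with $(O^{\sf T}v,O^{\sf T}v')$, where $O$ is Haar orthogonal, so that both expected distances are at most $N^{-100}$.*

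*Proof.* Let $d$ be the least power of two above $C_1\log N$, for a large constant $C_1$. A *round* is a matrix $U\Pi H_ND$. Here $D$ is a diagonal matrix of random signs, $\Pi$ is a uniform permutation, and $U$ is block diagonal with independent Haar blocks $U_c$ of order $d$.

Let $Y\in\mathbb R^{N\times2}$ have orthonormal columns, and let $Y'$ be a uniformly distributed matrix of the same kind. We couple one round applied to each. Put $Z=\Pi H_NDY$ and $Z'=\Pi H_NDY'$. Denote their $d\times2$ blocks by $Z_c,Z'_c$, and set $A_c=Z_c^{\sf T}Z_c$ and $A'_c=Z_c'^{\sf T}Z'_c$. By polar decomposition there are orthogonal matrices $T_c$ with

$$
\|Z_c-T_cZ_c'\|_F^2=\|A_c^{1/2}-A_c'^{1/2}\|_F^2\le\frac{\|A_c-A_c'\|_F^2}{\lambda_{\min}(A'_c)}. \tag{5}
$$

The inequality follows by expanding in the two eigenbases. Define $Y_+$ and $Y'_+$ to have blocks $U_cZ_c$ and $U_cT_cZ'_c$. Given $Z$ and $Z'$, the matrices $U_cT_c$ are independent and Haar, so $Y'_+$ is again uniform.

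Since $Z'$ is uniform, it has the law of $\Xi(\Xi^{\sf T}\Xi)^{-1/2}$ with $\Xi$ standard Gaussian. Outside an event of probability $CNe^{-cd}$, we have $\|\Xi\|\le2\sqrt N$ and every block of $\Xi$ has least singular value at least $\sqrt d/2$. Then $\lambda_{\min}(A'_c)\ge d/(16N)$ for every $c$.

The $(\alpha,\alpha')$ entry of $A_c-A'_c$ equals $\sum_{i,j}D_{ii}D_{jj}P_{ij}E_{ij}$. Here $P$ is the projection on $d$ rows of $H_N$ sampled without replacement, and $E=Y_\alpha Y_{\alpha'}^{\sf T}-Y'_\alpha Y_{\alpha'}'^{\sf T}$ is formed from the columns of $Y$ and $Y'$. The diagonal terms cancel, because $P_{ii}=d/N$ and $\operatorname{tr}E=0$. For $i\ne j$, $NP_{ij}$ is a sum of $d$ signs sampled without replacement from a balanced list, so $\mathbb EP_{ij}^2\le d/N^2$. Given $Y$ and $Y'$, the entry therefore has second moment at most

$$
2dN^{-2}\|E\|_F^2\le8dN^{-2}\|Y-Y'\|_F^2 .
$$

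Summing over four entries and $N/d$ blocks in (5) gives

$$
\mathbb E\|Y_+-Y'_+\|_F^2\le\frac{512}d\,\mathbb E\|Y-Y'\|_F^2+CNe^{-cd}.
$$

For large $C_1$, this is below $N^{-202}$ after $T=O(\log N)$ independent rounds. We start from a $Y$ whose range contains $v$ and $v'$.

Finally, round the entries of every $U_c$ to multiples of $2^{-\ell}$, and let $\hat O^{\sf T}$ be the product of the rounded rounds. For a suitable $\ell=O(\log N)$, the product changes by at most $2Td2^{-\ell}\le N^{-101}$. Multiplying by an $\ell$-bit integer takes $O(\ell)$ additions. So $(2^\ell\sqrt N)^T\hat O$ costs $O(TN(d\ell+\log N))=O(N\log^3N)$ additions. ∎

Each projection in a group has the form $o_t=v_t^{\sf T}\hat Ox$, where $v_t$ depends only on the random choices of its cell.

**Lemma 2 (Geometry of a group).** *The vectors $v_t$ of one cell are orthonormal. If $s$ and $t$ lie in different cells, then $\tau=v_s^{\sf T}v_t$ has a symmetric law, $\mathbb E\tau^2=1/N$, and $\mathbb E\tau^4\le C/m$.*

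*Proof.* The first claim holds because $H^S$ and $H_k$ are orthogonal. For two cells with sets $S$ and $S'$, put $E=H^SH^{S'}=H^{S\triangle S'}$. Each row and column of $E$ has $d=\prod_{j\in S\triangle S'}2^j$ nonzero entries, all of modulus $d^{-1/2}$. In law,

$$
\tau=\frac1k\sum_{j,l\le k}\epsilon_j\epsilon'_lE_{i_ji'_l}.
$$

This gives the symmetry and the second moment.

Two applications of Khintchine's inequality give $\mathbb E\tau^4\le9k^{-4}\,\mathbb EZ^2$, where $Z=\sum_{j,l}E_{i_ji'_l}^2$. To bound $\mathbb EZ^2$, distinguish pairs of entries of $E$ that coincide, share just a row or a column, or share neither:

$$
\mathbb E[Z^2\mid S,S']\le\Big(\frac kN\Big)^2\frac Nd+2\Big(\frac kN\Big)^3N+\Big(\frac kN\Big)^4N^2 .
$$

The set $S\triangle S'$ is uniform, so $\mathbb E[1/d]=2^{-L}\prod_{j\le L}(1+2^{-j})\le e\,2^{-L}$. By (4),

$$
\mathbb E\tau^4\le\frac{9e}{k^22^LN}+\frac{27}{N^2}\le\frac Cm. \qquad∎
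$$

An *ideal group* is a group in which $\hat O$ is replaced by a Haar matrix $O$. Its parameters are $\omega_t=(\chi_tO^{\sf T}v_t,\beta_t)$. Since $\chi_tO^{\sf T}v_t\sim\mathcal N(0,I_N)$, each single feature of an ideal group has exactly the law of a Gaussian feature.

**Lemma 3 (Near pairwise independence).** *Let $g,g'$ be bounded measurable functions of $\omega$ with values in a Euclidean space. Fix an index $s$ in an ideal group, and set*

$$
\mathcal D(g,g')=\sum_{t\ne s}\big|\mathbb E\langle g(\omega_s),g'(\omega_t)\rangle-\langle\mathbb Eg,\mathbb Eg'\rangle\big| .
$$

*(i) We have $\mathcal D(g,g)\le Ck^{-2}\,\mathbb E\|g\|^2$.*

*(ii) If $\|g\|\le1$, $\|g'\|\le1$ and $\mathbb E\|g\|\le\eta$ for some $\eta\ge1/m$, then $\mathcal D(g,g')\le Ck^{-2}\eta\log^2m$.*

*Proof.* Averaging over the independent variables $\chi_t$ and $\beta_t$ reduces the claim to functions on the sphere $S^{N-1}$. We use three classical facts (Atkinson & Han, 2012; Beckner, 1992). Let $g_j$ be the spherical harmonic component of $g$ of degree $j$, and let $c_j=\mathbb E\langle g_j,g'_j\rangle$.

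- *Funk–Hecke formula.* For a uniform pair of unit vectors with $u^{\sf T}u'=\tau$, we have $\mathbb E\langle g(u),g'(u')\rangle=\sum_jc_jP_j(\tau)$, where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$.
- *Laplace's formula.* We have $P_j(\tau)=\mathbb E(\tau+\mathrm i\sqrt{1-\tau^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $S^{N-2}$.
- *Hypercontractivity.* For $q\ge2$, we have $\|g_j\|_{L^q}\le q^{j/2}\|g_j\|_{L^2}$. The vector-valued case follows from the scalar one by Minkowski's inequality.

Put $\rho^2=\tau^2+(1-\tau^2)\zeta^2\le1$. Since $N^2\ge m$, Laplace's formula gives

$$
P_2(\tau)=\frac{N\tau^2-1}{N-1},\qquad|P_j(\tau)|\le\mathbb E_\zeta\rho^j,\qquad\mathbb E_\zeta\rho^4\le2\tau^4+\frac Cm .
$$

The term $c_0$ equals $\langle\mathbb Eg,\mathbb Eg'\rangle$. By Lemma 2, odd degrees contribute nothing, and $\mathbb EP_2(\tau)=0$ for indices in different cells.

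(i) Within a cell, $|P_j(0)|\le1/(N-1)$ for all $j\ge1$. Across cells, $|\mathbb EP_j(\tau)|\le C/m$ for all $j\ge1$. Moreover $\sum_jc_j\le\mathbb E\|g\|^2$. The claim follows because $k/N+b/m\le3/k^2$ by (4).

(ii) Take $q=\log m$. Hölder's inequality gives

$$
|c_j|=|\mathbb E\langle g,g'_j\rangle|\le\eta^{1-1/q}q^{j/2}\le e\eta\,q^{j/2},
$$

and Cauchy–Schwarz gives $\sum_j|c_j|\le1$. Let $r(\tau)$ be the sum of $c_jP_j(\tau)$ over even $j\ge4$. We claim that

$$
|r(\tau)|\le C\eta q^2(\tau^4+1/m). \tag{6}
$$

Suppose first that $\tau^2\le1/(8q)$. On the event $\zeta^2\le1/(8q)$ we have $q\rho^2\le1/4$, so $\sum_{j\ge4}|c_j|\rho^j\le C\eta q^2\rho^4$. On the complement this sum is at most $1$. The complement has probability at most $2e^{-(N-1)/(16q)}\le C/m^2\le C\eta/m$. This proves (6) in the first case.

Suppose next that $\tau^2>1/(8q)$. The quantity $c_0+c_2P_2(\tau)+r(\tau)$ is the average of $\mathbb E\langle g(u),g'(u')\rangle$ at inner products $\pm\tau$, so its modulus is at most $\eta$. Also $|c_0|\le\eta$ and $|c_2P_2(\tau)|\le C\eta q\tau^2$. Each of these bounds is at most $C\eta q^2\tau^4$, which proves (6).

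By (6) and Lemma 2, a term of $\mathcal D(g,g')$ from another cell is at most $C\eta q^2/m$. A term from the same cell is at most $|c_2|/(N-1)+|r(0)|\le C\eta q^2/N$. Sum as in (i). ∎

**Lemma 4 (Adding features).** *Let $Q\succ0$ and $y,\phi_1,\dots,\phi_b\in\mathbb R^n$. Define*

$$
\psi_t=y^{\sf T}Q\phi_t,\qquad M_{st}=\phi_s^{\sf T}Q\phi_t,\qquad a_t=\frac{\psi_t}{1+M_{tt}},\qquad Q_+=\Big(Q^{-1}+\sum_t\phi_t\phi_t^{\sf T}\Big)^{-1},
$$

*and let $M_o$ be the off-diagonal part of $M$. Then*

$$
y^{\sf T}Q_+y=\min_c\Big\{\|c\|^2+\Big\|Q^{1/2}\Big(y-\sum_tc_t\phi_t\Big)\Big\|^2\Big\}, \tag{7}
$$

$$
\Delta:=y^{\sf T}(Q-Q_+)y=\sum_ta_t\psi_t-a^{\sf T}M_oa+\|(I+M)^{-1/2}M_oa\|^2. \tag{8}
$$

*Proof.* Woodbury's identity gives $\Delta=\psi^{\sf T}(I+M)^{-1}\psi$. Minimizing the quadratic in (7) gives $y^{\sf T}Qy-\Delta$. For (8), substitute $\psi=(I+M)a-M_oa$. ∎

### A.3 Proof of Theorem 1

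**Cost.** If $N\le2p$, the first step of a group costs $O(p\log^3(2p))$ additions. Otherwise $N\le2b\,2^{-\lfloor\sqrt{\log_2b}\rfloor}$, and it costs $O(N\log^3N)=O(b)$.

In the second step, we obtain $H^Sz$ from $H^{S\setminus\{j\}}z$, where $j=\min S$. Up to a scalar, this takes $jN$ additions. There are $2^{L-j}$ sets with minimum $j$, so the total is at most $2^LN\sum_jj2^{-j}\le2\max\{N,2b\}$.

The $k$ inputs of a cell carry the same scalar, so the third step costs $b\log_2k$. Since $R\le k^2$ and $Rb\le m+b$, we obtain (2).

**Reduction.** We may assume $B\le k^{1/5}$, since otherwise (3) is trivial. To a feature with parameters $(w,\beta)$, attach the vector

$$
\phi=m^{-1/2}\,\Gamma^{-1/2}\sigma(X^{\sf T}w+\beta1_n),\qquad\text{so that }\|\phi\|^2\le B .
$$

Let $K=\mathbb E\phi\phi^{\sf T}$ for a Gaussian feature. Fix a unit vector $y$, and put $J(A)=y^{\sf T}(I+A)^{-1}y$, which is decreasing in $A\succeq0$. We have

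$$
(G+\Gamma)^{-1}=\Gamma^{-1/2}\Big(I+\sum_{t\le m}\phi_t\phi_t^{\sf T}\Big)^{-1}\Gamma^{-1/2}
\quad\text{and}\quad\gamma\Gamma^{-1}\preceq I .
$$

It therefore suffices to compare $\mathbb EJ(\sum_{t\le m}\phi_t\phi_t^{\sf T})$ in the two models.

A *Gaussian group* consists of $b$ independent Gaussian features. For $r$ independent Gaussian groups, define

$$
F(r,\lambda)=\mathbb EJ\Big(\lambda mK+\sum_{t\le rb}\phi_t\phi_t^{\sf T}\Big).
$$

Define $F^{\rm ter}(r,\lambda)$ in the same way for FTRF groups, with the same $K$. The term $\lambda mK$ is an auxiliary regularization, which we remove in Steps 3 and 4. Set

$$
\delta=k^{-2/5},\qquad\eta=\frac1{\delta m}.
$$

Suppose that $Q^{-1}\succeq I+\delta mK$. For a Gaussian feature, write $f=Q^{1/2}\phi$, $\psi=y^{\sf T}Q\phi$ and $a=\psi/(1+\|f\|^2)$. Since $Q^{1/2}KQ^{1/2}\preceq\eta I$ and $\psi^2\le\|f\|^2$,

$$
\|\mathbb Eff^{\sf T}\|\le\eta,\qquad\mathbb Ea^2\le\mathbb E\psi^2\le\eta,\qquad a^2\|f\|^2\le\min\{1,\psi^2\}. \tag{9}
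$$

**Step 1: pairs of features may be taken from ideal groups.** Condition on $v_s$ and $v_t$, use the coupling of Lemma 1, and use the same $\chi$ and $\beta$ in both models. By Markov's inequality, an actual weight $\hat w$ and its ideal version $w$ satisfy $\|\hat w-w\|\le N^{-50}$ outside an event of probability $N^{-49}$.

Outside this event, the two activations at $x$ differ by at most the oscillation of $\sigma$ on an interval of radius $h=N^{-50}\|x\|$ around $w^{\sf T}x+\beta$. Under Assumption 1(b), this oscillation is at most $mN^{-50}$. Under Assumption 1(a), its Lebesgue integral over all centers is at most $2hm$, and the center has density at most $1/(\sqrt{2\pi}\|x\|)$ when $x\ne0$. Its expectation is then again at most $mN^{-50}$. As $m\le N^2$, we obtain

$$
\mathbb E\|\hat\phi-\phi\|^2\le CBN^{-48}\le CBm^{-24}.
$$

On the ball $\|\phi\|^2\le B$, we have $|a|\le1$, $|\psi|\le\sqrt B$, $\|\nabla a\|\le2$ and $\|\nabla\psi\|\le1$. Hence every function of one or two features whose expectation we estimate in Steps 2 and 3 is $CB^2$-Lipschitz. Passing to an ideal group changes each such expectation by $O(m^{-9})$. We sum $O(m^2)$ of them at a time, with coefficients $O(k)$, so these errors are absorbed in the bounds below.

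**Step 2: exchanging one group.** Fix $Q$ with $Q^{-1}\succeq I+\delta mK$, and apply Lemma 4 to an FTRF group. Put

$$
U=\sum_{s\ne t}|\mathbb E\,a_sa_tM_{st}|,\qquad V=\sum_{s\ne t}\mathbb E\,a_s^2M_{st}^2 .
$$

We claim that

$$
-U\ \le\ \mathbb E\Delta-\sum_t\mathbb Ea_t\psi_t\ \le\ 3U+2kV. \tag{10}
$$

By (8), it suffices to show that $\mathbb E\|(I+M)^{-1/2}M_oa\|^2\le2U+2kV$. The $\nu=b/k$ cells are i.i.d. given $\hat O$. For a cell $c$, let $z_c=\sum_{s\in c}a_sf_s$ and $\bar z=\mathbb E[z_c\mid\hat O]$. For $t\in c$, write

$$
(M_oa)_t=(\nu-1)f_t^{\sf T}\bar z+\xi_t,\qquad
\xi_t=\sum_{s\in c\setminus\{t\}}M_{ts}a_s+\sum_{c'\ne c}f_t^{\sf T}(z_{c'}-\bar z).
$$

Given $\hat O$ and the cell $c$, the terms of the last sum are independent and centered. Applying Cauchy–Schwarz within each cell gives $\mathbb E\xi_t^2\le k\sum_{s\ne t}\mathbb Ea_s^2M_{st}^2$. Thus $\mathbb E\|\xi\|^2\le kV$.

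Let $\Phi=[f_1,\dots,f_b]$, so that $M=\Phi^{\sf T}\Phi$ and $\|(I+M)^{-1/2}\Phi^{\sf T}\|\le1$. Then

$$
\mathbb E\|(I+M)^{-1/2}(\nu-1)\Phi^{\sf T}\bar z\|^2\le\nu(\nu-1)\,\mathbb E\|\bar z\|^2=\sum_{c\ne c'}\mathbb E\,z_c^{\sf T}z_{c'}\le U .
$$

These two estimates prove (10). The same proof applies to a Gaussian group, viewed as $b$ independent cells of size one, with $1$ in place of $k$.

For two independent Gaussian features, (9) gives

$$
\mathbb Ea_sa_tM_{st}=\|\mathbb Eaf\|^2\le\eta\,\mathbb Ea^2\le\eta^2,\qquad
\mathbb Ea_s^2M_{st}^2\le\eta\,\mathbb Ea^2\|f\|^2\le\eta^2 .
$$

Since $b\eta\le2/(\delta k^2)$, a Gaussian group has $U,V\le4\delta^{-2}k^{-4}$.

For an FTRF group, we use Step 1 and Lemma 3. We apply part (i) to $g=af$. We apply part (ii) to $g=a^2ff^{\sf T}$ and $g'=ff^{\sf T}/B$, with the Frobenius inner product. The hypotheses hold by (9), and we get

$$
U\le\frac C{\delta^2k^4},\qquad V\le\frac C{\delta^2k^4}+\frac{CB\log^2m}{\delta k^4}.
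$$

The sum $\sum_t\mathbb Ea_t\psi_t$ is the same for both kinds of group, up to the error of Step 1.

Now replace $r\le k^2$ Gaussian groups by FTRF groups, one at a time. At each exchange, condition on the other groups, and let $Q^{-1}$ be $I+\delta mK$ plus their contribution. The value of $J$ is then $y^{\sf T}Qy-\Delta$. Summing (10) over the exchanges gives

$$
-C\Big(\frac1{\delta^2k}+\frac{B\log^2m}{\delta k}\Big)\le F^{\rm ter}(r,\delta)-F(r,\delta)\le\frac C{\delta^2k^2}. \tag{11}
$$

**Step 3: a few more groups replace the regularization.** Let $j=\lceil\sqrt\delta\,m/b\rceil$. Since $b\le\sqrt\delta\,m$, we have $\sqrt\delta\,m\le jb\le2\sqrt\delta\,m$. We show by Maurey's sampling argument that

$$
F(r+j,0)\le F(r,\delta)+CB\sqrt\delta,\qquad F^{\rm ter}(r+j,0)\le F^{\rm ter}(r,\delta)+CB\sqrt\delta. \tag{12}
$$

Condition on the contribution $A$ of the first $r$ groups. Let $Q=(I+A+\delta mK)^{-1}$ and $u=Qy$, so that $y=(I+A)u+\delta m\,\mathbb E[\psi\phi]$. Give the $jb$ new features the coefficients $c_t=\kappa\psi_t$, where $\kappa=\delta m/(jb)\le\sqrt\delta$. Then

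$$
y-\sum_tc_t\phi_t=(I+A)u-e,\qquad e=\kappa\sum_t\big(\psi_t\phi_t-\mathbb E[\psi\phi]\big).
$$

Apply (7) with $(I+A)^{-1}$ in place of $Q$:

$$
J\Big(A+\sum_t\phi_t\phi_t^{\sf T}\Big)\le\|c\|^2+u^{\sf T}(I+A)u-2u^{\sf T}e+\|e\|^2 .
$$

Here $u^{\sf T}(I+A)u\le u^{\sf T}Q^{-1}u=J(A+\delta mK)$. For Gaussian or ideal groups, (9) and Lemma 3(i) give

$$
\mathbb Ee=0,\qquad\mathbb E\|c\|^2\le\kappa^2jb\eta=\kappa,\qquad\mathbb E\|e\|^2\le C\kappa^2jb\,B\eta=CB\kappa .
$$

Together with Step 1, this proves (12).

**Step 4: the Gaussian objective is continuous in the width.** Let $\Psi(l)=\mathbb EJ(\sum_{t\le l}\phi_t\phi_t^{\sf T})$ for Gaussian features, keeping the factor $m^{-1/2}$ in $\phi$. We show that

$$
\Psi(l)\le\Psi(l')+3B(l'/l-1)\qquad\text{for }1\le l<l'. \tag{13}
$$

Let $c$ minimize (7) for $l'$ features and $Q=I$, so that $\|c\|\le1$. Keep a uniformly random subset of $l$ coefficients, multiply them by $l'/l$, and set the others to zero. The random multipliers have mean one and covariance matrix

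$$
\Big(\frac{l'}l-1\Big)\frac{l'}{l'-1}\Big(I-\frac{11^{\sf T}}{l'}\Big)\preceq2\Big(\frac{l'}l-1\Big)I .
$$

In expectation, the penalty in (7) increases by at most $l'/l-1$. The squared residual increases by at most $2(l'/l-1)\sum_tc_t^2\|\phi_t\|^2\le2B(l'/l-1)$. The retained features are again i.i.d., which proves (13).

**Step 5: conclusion.** Let $\Psi^{\rm ter}=\mathbb EJ(\sum_{t\le m}\phi_t\phi_t^{\sf T})$ for FTRFs. These $m$ features contain $R-1$ full groups and are contained in $R$ groups. Both $(R-1-j)b$ and $(R+j)b$ lie within $3\sqrt\delta\,m\le m/2$ of $m$. Also $\sqrt\delta=\delta^{-2}k^{-1}=k^{-1/5}$.

Using monotonicity of $J$ together with (12), (11) and (13) in turn,

$$
\begin{aligned}
\Psi^{\rm ter}\le F^{\rm ter}(R-1,0)&\le F^{\rm ter}(R-1-j,\delta)+CBk^{-1/5}\\
&\le F(R-1-j,0)+CBk^{-1/5}\le\Psi(m)+CBk^{-1/5}.
\end{aligned}
$$

For the other direction, put $\varepsilon=B(k^{-1/5}+k^{-3/5}\log^2m)$. Using monotonicity, then (11), (12) and (13),

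$$
\Psi^{\rm ter}\ge F^{\rm ter}(R,\delta)\ge F(R,\delta)-C\varepsilon\ge F(R+j,0)-C\varepsilon\ge\Psi(m)-C\varepsilon .
$$

The unit vector $y$ was arbitrary, so (3) follows. ∎

### A.4 Proof of Corollary 1

**Part (i).** We express the leave-one-out error through quadratic forms of the kind controlled by (3). Take $n+1$ samples, which at most doubles $B$, and condition on them. Here $y$ denotes their label vector. For either model, let

$$
Q=\gamma(G+\gamma I)^{-1},\qquad r=Qy .
$$

Since $G_{ii}\le1$,

$$
0\prec Q\preceq I,\qquad Q_{ii}\ge\frac1{(Q^{-1})_{ii}}\ge\frac1{2B}. \tag{14}
$$

By the Schur complement formula, $r_i/Q_{ii}$ is the residual at sample $i$ of the predictor trained on the other $n$ samples. By exchangeability, $(n+1)$ times the test error is therefore the full expectation of

$$
\mathcal L=\sum_i\frac{r_i^2}{Q_{ii}^2}. \tag{15}
$$

For $0<\vartheta\le1$, define $\Lambda(\vartheta)=\sum_ir_i^2/(\vartheta+Q_{ii})$. Fix $\theta=\frac12k^{-1/25}$. For $h>0$ we have $0\le h^{-2}-[(h+\theta)(h+2\theta)]^{-1}\le3\theta h^{-3}$. With (14), this gives

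$$
\Big|\mathcal L-\frac{\Lambda(\theta)-\Lambda(2\theta)}\theta\Big|\le24B^3\theta\|y\|^2. \tag{16}
$$

It remains to compare $\mathbb E\Lambda(\vartheta)$ in the two models for $\vartheta\in\{\theta,2\theta\}$. Let $D$ be an independent diagonal matrix with i.i.d. Bernoulli entries of mean $\pi=\theta^3$. Let $Q_o$ be the off-diagonal part of $Q$, and put $c_i=r_i/(\vartheta+Q_{ii})$. By (14), $\|Q_o\|\le1$ and $\|c\|\le2B\|y\|$.

Apply (8) to the coordinate vectors selected by $D$, scaled by $\vartheta^{-1/2}$:

$$
\Delta_D:=y^{\sf T}Qy-y^{\sf T}(Q^{-1}+D/\vartheta)^{-1}y=\sum_i\frac{D_{ii}r_i^2}{\vartheta+Q_{ii}}-c^{\sf T}DQ_oDc+\varrho,
$$

where $0\le\varrho\le\|DQ_oDc\|^2/\vartheta$. Since $Q_o$ has zero diagonal, $\mathbb E_D\,c^{\sf T}DQ_oDc=\pi^2c^{\sf T}Q_oc$, and

$$
\mathbb E_D\|DQ_oDc\|^2=\pi^3\|Q_oc\|^2+\pi^2(1-\pi)\sum_{i,j}(Q_o)_{ij}^2c_j^2\le\pi^2\|c\|^2 .
$$

Consequently,

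$$
\big|\pi^{-1}\mathbb E_D\Delta_D-\Lambda(\vartheta)\big|\le8B^2\theta^2\|y\|^2. \tag{17}
$$

Both terms of $\Delta_D$ have the form $\gamma\,y^{\sf T}(G+\Gamma)^{-1}y$, with $\Gamma=\gamma I$ or $\Gamma=\gamma(I+D/\vartheta)$. Since $k\ge\log^5m$, Theorem 1 shows that, for each $D$, the expectations of $\Delta_D$ in the two models differ by at most $CB\theta^5\|y\|^2$. By (17), those of $\Lambda(\vartheta)$ differ by at most $CB^2\theta^2\|y\|^2$. By (16), those of $\mathcal L$ differ by at most $CB^3\theta\|y\|^2$. Averaging over the sample and dividing by $n+1$ proves (i).

**Part (ii).** Let $e_j$ be the residual at sample $j$ of the predictor trained on the first $j-1$ samples, where the predictor trained on no sample is zero. Successive Schur complements give the identity (see also Zhdanov & Kalnishkan, 2013)

$$
y^{\sf T}(G+\gamma I)^{-1}y=\sum_{j=1}^n\frac{e_j^2}{s_j},\qquad\gamma\le s_j\le\gamma+G_{jj}\le\gamma+1 .
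$$

We have $\mathbb Ee_j^2=\mathcal E_{j-1}$. In either model, the expectation of (1) therefore lies between $(1+1/\gamma)^{-1}$ times the averaged test error and the averaged test error itself. The right inequality in (3) now gives (ii). ∎
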